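\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\wh}{\widehat}\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\Cov}{\operatorname{Cov}}\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bW}{\mathbf W}\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}\newcommand{\bff}{\mathbf f}\newcommand{\bu}{\mathbf u}
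\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bfeta}{\boldsymbol\eta}\newcommand{\bve}{\boldsymbol\varepsilon}
\newcommand{\bSigma}{\boldsymbol\Sigma}\newcommand{\bGamma}{\boldsymbol\Gamma}
\newcommand{\bOmega}{\boldsymbol\Omega}
\newcommand{\cM}{\mathcal M}\newcommand{\cU}{\mathcal U}\newcommand{\cK}{\mathcal K_T}

\begin{document}

\title{Structural Change Detection via Canonical Correlation Analysis:\\
A Short Consistency Proof and a Sharp Separation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Jia, Hu and Gao (2026), a deviation bound for a canonical-correlation estimator of the change point in a high-dimensional transformed factor model. The theorem requires the distance between the two loading spaces to exceed a constant $\delta_0>0$. For unrestricted $\delta_0$ it is false, so it cannot be proved exactly as stated. We find an explicit threshold $\delta_*$, prove the theorem for every $\delta_0>\delta_*$, and give Gaussian counterexamples for every $\delta_0<\delta_*$. The threshold is zero when either regime has a single factor. Above the threshold, our bound is stronger than the original one and needs no growth condition on the dimension. The proof consists of two short lemmas and a deterministic comparison of singular values.
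\end{abstract}

\section{Introduction}\label{sec1}

Large panels of time series are commonly summarized by a few latent factors that carry their serial dependence. These factors can be recovered from lagged autocovariances, as in \citet{LYB}, or from canonical correlation analysis (CCA) between the present and the past, as in \citet{BT}, \citet{TT} and \citet{GT}. Both approaches rely on stable loadings. When the loadings change during the sample, the date of the change must be estimated as well.

Several estimators of this date are available. \citet{DBH} studied a quasi-maximum-likelihood criterion, and \citet{GM} analyzed a regularized version of it along individual sample paths. \citet{LZ} estimated a noise space at each end of the sample and measured how much lagged dependence a candidate split leaves in these two fixed spaces. For strong factors, they bounded the probability of an error larger than $\epsilon T$ by $C\epsilon^{-1}T^{-1/2}$.

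Building on that construction, \citet{JHG} proposed a CCA criterion in which the noise space is recomputed at each candidate split. Their Theorem~1 is the subject of this paper, and the only proof of it that we know is theirs. It uses nine lemmas, which follow the sampling error through inverse square roots, the CCA matrices and the eigenvalue ratios, and which bound the population criterion from below. Two steps are not justified. Their Lemma~8 equates the CCA matrix of a mixture of two regimes with the mixture of the two CCA matrices. The final step applies a bound for a fixed split at the random minimizer. The second gap can be closed, but the first affects the truth of the statement.

We make three contributions. First, we give a short proof of the theorem whenever the separation constant $\delta_0$ exceeds an explicit threshold $\delta_*$. The main observation is that the standardizing matrices in CCA need only be well conditioned, since they then change each singular value by a controlled factor. We therefore need no perturbation theory for inverse square roots, no convergence result for the CCA matrices or the criterion, and no population criterion. Second, the proof bounds the expected estimation error, which removes one term and all growth conditions from the original result. Third, we show that the threshold cannot be lowered, because below it the estimator can be inconsistent.

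Both of our lemmas have classical sources. Lemma~\ref{lem1} rests on a special case of the maximal inequality of \citet{Rio95}. We include its proof, adapted from the use of the device of \citet{Garsia} in \citet[Chapter~3]{Rio17}. Lemma~\ref{lem2} is a quantitative version of a rank inequality of \citet{Marsaglia}: the rank of a sum of two matrices is at least the sum of their ranks, less the dimensions shared by their column spaces and by their row spaces.

Section~\ref{sec2} describes the model and the estimator, and Section~\ref{sec3} states the results. Section~\ref{sec4} works out a four-dimensional counterexample, and Section~\ref{sec5} gives closing remarks. All proofs appear in the Appendix.

The following notation is used. For a matrix $\bH$, we write $\sigma_j(\bH)$ for its $j$-th largest singular value, $\|\bH\|_2$ and $\|\bH\|_F$ for its spectral and Frobenius norms, and $\cM(\bH)$ for its column space. The letter $C$ stands for a positive constant that may change from line to line. It may depend on $m,r_1,r_2,\gamma_1,\gamma_2$ and on the constants $\xi,\alpha,c,c_j,\delta_0$ below, but not on $p,T,\epsilon,\kappa_1,\kappa_2$.

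\section{Methodology}\label{sec2}

\subsection{Model framework}

In the model of \citet{JHG}, a $p$-dimensional series satisfies
\begin{equation}\label{model}
\by_t=\wt\bL_1^{(i)}\bff_t^{(i)}+\wt\bL_2^{(i)}\bve_t^{(i)}=\wt\bL^{(i)}\bfeta_t^{(i)},
\end{equation}
with $i=1$ for $1\le t\le k_0$ and $i=2$ for $k_0<t\le T$. The $p\times p$ matrix $\wt\bL^{(i)}=(\wt\bL_1^{(i)},\wt\bL_2^{(i)})$ is nonsingular, and $\bfeta_t^{(i)}$ stacks $\bff_t^{(i)}$ and $\bve_t^{(i)}$. The factor process $\{\bff_t^{(i)}\}$ is stationary and has dimension $r_i$, where $1\le r_i<p$. The noise process $\{\bve_t^{(i)}\}$ is white and independent of $\{\bff_t^{(i)}\}$.

Fix a lag order $m\ge1$, let $\by_{t,m}=(\by_{t-1}^\top,\ldots,\by_{t-m}^\top)^\top$, and define $\bff_{t,m}^{(i)}$ and $\bfeta_{t,m}^{(i)}$ in the same way. Put $\bz_t=(\by_t^\top,\by_{t,m}^\top)^\top$ and $\bGamma_i=\Cov(\bff_t^{(i)},\bff_{t,m}^{(i)})$. When the dates $t-m,\ldots,t$ all lie in regime $i$, the covariance matrix of $\bz_t$ is
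\begin{equation}\label{blocks}
\bOmega_i=\begin{pmatrix}\bA_i&\bB_i\\ \bB_i^\top&\bC_i\end{pmatrix},
\qquad
\begin{aligned}
\bA_i&=\wt\bL^{(i)}\wt\bL^{(i)\top},\\
\bB_i&=\wt\bL_1^{(i)}\bGamma_i(\bI_m\otimes\wt\bL_1^{(i)})^\top,\\
\bC_i&=(\bI_m\otimes\wt\bL^{(i)})\Cov(\bfeta_{t,m}^{(i)})(\bI_m\otimes\wt\bL^{(i)})^\top.
\end{aligned}
\end{equation}

The loading spaces are compared after standardization by a matrix $\bSigma_\by$. Let the columns of $\bP_i$ be an orthonormal basis of $\cM(\bSigma_\by^{-1/2}\wt\bL_1^{(i)})$. Equation~(2.4) of \citet{JHG} takes both matrices $\bSigma_\by^{-1/2}\wt\bL^{(i)}$ to be orthogonal, which means that $\bSigma_\by=\bA_1=\bA_2$. We also allow $\bA_1\ne\bA_2$, and let $\bSigma_\by$ be any symmetric matrix with eigenvalues in the interval $[\kappa_1,\kappa_2]$ of Assumption~\ref{a4}. Examples are an average of $\bA_1$ and $\bA_2$, or $\kappa_1\bI_p$. The same matrix must be used in both regimes, since separate standardizations can make identical loading spaces appear different.

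\subsection{Estimation of the change point}

Let $0<\gamma_1<\gamma_2<1$, and suppose that $k_0\in\cK=\{\lfloor\gamma_1T\rfloor,\ldots,\lfloor\gamma_2T\rfloor\}$. Each $k\in\cK$ defines two \emph{segments},
\[
J_1(k)=\{m+1,\ldots,k\},\qquad J_2(k)=\{k+1,\ldots,T\}.
\]
Put $\gamma=\min(\gamma_1,1-\gamma_2)/2$. We assume $T\ge(m+1)/\gamma$, so that every segment has at least $\gamma T$ elements. For a segment $J$, let $\bar\bz_J$ be the average of $\bz_t$ over $J$, and set
\[
\wh\bOmega_J=\frac1{|J|}\sum_{t\in J}\bz_t\bz_t^\top-\bar\bz_J\bar\bz_J^\top
=\begin{pmatrix}\wh\bA_J&\wh\bB_J\\ \wh\bB_J^\top&\wh\bC_J\end{pmatrix},
\qquad
\wh\rho_j(J)=\sigma_j\big(\wh\bA_J^{-1/2}\wh\bB_J\wh\bC_J^{-1/2}\big).
\]
The sample canonical correlations $\wh\rho_j(J)$ lie in $[0,1]$, and their squares are the eigenvalues of the sample CCA matrix. The estimator of \citet{JHG} is
\begin{equation}\label{est}
\wh k=\arg\min_{k\in\cK}\wh G(k),\qquad
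\wh G(k)=\sum_{i=1}^2\frac{\wh\rho_{r_i+1}^{\,2}(J_i(k))}{\wh\rho_1^{\,2}(J_i(k))}.
\end{equation}
We read $0/0$ as $0$ and break ties by any rule. If a required inverse does not exist, $\wh k$ may be any element of $\cK$. Starting the first segment at $m+1$ follows their Appendix. Including the first $m$ observations in $\wh\bA_{J_1(k)}$, as in their Section~2.2, changes only the constants below.

\section{Theoretical Properties}\label{sec3}

We restate the six assumptions of \citet{JHG} with their numbering. Let $\mathcal F_a^b$ be generated by $(\by_t,\bff_t^{(1)},\bff_t^{(2)})$ for $a\le t\le b$. Let $\alpha_p(h)$ be the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over all $t$, $A\in\mathcal F_1^t$ and $B\in\mathcal F_{t+h}^T$.

\begin{assumption}\label{a1}
For some $\xi>2$, $\sum_{h\ge1}\alpha_p(h)^{1-2/\xi}\le\alpha<\infty$.
\end{assumption}

\begin{assumption}\label{a2}
For all $i,j,t$, we have $\E y_{jt}=0$, $\E|y_{jt}|^{2\xi}\le c$ and $\Cov(\bfeta_t^{(i)})=\bI_p$.
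\end{assumption}

\begin{assumption}\label{a3}
Each $\{\bff_t^{(i)}\}$ is a non-degenerate stationary VAR$(d)$ process with diagonal innovation covariance.
\end{assumption}

\begin{assumption}\label{a4}
The nonzero singular values of $\bGamma_i$ lie in $[c_1,c_2]$, the eigenvalues of $\Cov(\bfeta_{t,m}^{(i)})$ lie in $[c_3,c_4]$, and those of $\bA_i$ lie in $[\kappa_1,\kappa_2]$. All endpoints are positive, and $\kappa_1,\kappa_2$ may vary with $p$.
\end{assumption}

\begin{assumption}\label{a5}
The matrix $\bM_i=\bA_i^{-1/2}\bB_i\bC_i^{-1}\bB_i^\top\bA_i^{-1/2}$ has $r_i$ distinct positive eigenvalues.
\end{assumption}

\begin{assumption}\label{a6}
With $r=\min(r_1,r_2)$, the distance $D=(1-r^{-1}\|\bP_1^\top\bP_2\|_F^2)^{1/2}$ of \citet{LC} exceeds a constant $\delta_0>0$.
\end{assumption}

The original Assumption~\ref{a4} refers to $\Cov(\bff_t^{(i)},\bfeta_{t,m}^{(i)})$, which differs from $\bGamma_i$ only by zero columns. Assumption~\ref{a2} gives $c_3\le1\le c_4$, and Assumption~\ref{a5} forces $\bGamma_i$ to have rank $r_i$. It then follows from (\ref{blocks}) that
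\begin{equation}\label{pop}
\sigma_{r_i}(\bB_i)\ge c_1\kappa_1,\qquad \sigma_{r_i+1}(\bB_i)=0,\qquad
\bA_i,\bC_i\text{ have eigenvalues in }[c_3\kappa_1,c_4\kappa_2].
\end{equation}

Theorem~1 of \citet{JHG} asserts that Assumptions \ref{a1}--\ref{a6}, with growth conditions on $p$ and restrictions on $\epsilon$, imply
\begin{equation}\label{claim}
\PP\{\wh k\ge k_0+\epsilon T\}\le
\begin{cases}
O(T^{-1/2}),&p\text{ fixed},\\
C(\epsilon^{-2}\kappa_1^{-2}\kappa_2+\epsilon^{-1}\kappa_1^{-4}\kappa_2^3)\,pT^{-1/2},&p\text{ diverging},
\end{cases}
\end{equation}
and the same bound for the left tail. Whether this is true depends on how $\delta_0$ compares with
\begin{equation}\label{thr}
\delta_*=\sqrt{1-\frac qr},\qquad\text{where}\quad q=\Big\lceil\frac r{m+1}\Big\rceil .
\end{equation}

\begin{theorem}\label{tm1}
Let Assumptions \ref{a1}--\ref{a6} hold with $\delta_0>\delta_*$, and let $r_1,r_2$ be known and fixed. Then
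\[
\E|\wh k-k_0|/T\le C\kappa_1^{-4}\kappa_2^3\,pT^{-1/2}.
\]
Consequently, for every $\epsilon>0$,
\begin{equation}\label{tail}
\PP\{|\wh k-k_0|\ge\epsilon T\}\le C\epsilon^{-1}\kappa_1^{-4}\kappa_2^3\,pT^{-1/2}.
\end{equation}
\end{theorem}

\begin{remark}\label{rm1}
Inequality (\ref{tail}) gives the second line of (\ref{claim}) for both tails, without the $\epsilon^{-2}$ term and without growth conditions. Holding $p$, $\epsilon$ and the loadings fixed gives the first line. If $r=1$, then $\delta_*=0$ and nothing has been added to the original assumptions. For every $r$ we have $\delta_*^2\le m/(m+1)$.
\end{remark}

\begin{remark}\label{rm2}
Theorem~\ref{tm1} holds for every $\delta_0>0$ if the factors are positively autocorrelated, in the sense that $\bx^\top\Cov(\bff_t^{(i)},\bff_{t-1}^{(i)})\bx\ge c_5\|\bx\|_2^2$ for all $\bx$, both $i$, and some $c_5>0$. The factors in the simulations of \citet{JHG} have this property.
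\end{remark}

Without a restriction of this kind on the dynamics, the threshold cannot be lowered.

\begin{theorem}\label{tm2}
Fix $m,r_1,r_2$ and $p\ge r_1+r_2$, and let $k_0=\lfloor\tau_0T\rfloor$ with $\gamma_1<\tau_0<\gamma_2$. Let $\cU_1,\cU_2$ be subspaces of $\mathbb R^p$ with $\dim\cU_i=r_i$ and $\dim(\cU_1\cap\cU_2)\ge q$. There is a Gaussian model (\ref{model}) with loading spaces $\cU_1,\cU_2$, $\Cov(\by_t)=\bI_p$ and $d=m$ that satisfies Assumptions \ref{a1}--\ref{a5} and has the following property. For all sufficiently small $\epsilon>0$,
\[
\liminf_{T\to\infty}\PP\{\wh k\ge k_0+\epsilon T\}>0\quad\text{if }r_1\ge r_2,
\qquad
\liminf_{T\to\infty}\PP\{\wh k<k_0-\epsilon T\}>0\quad\text{if }r_1\le r_2.
\]
\end{theorem}

Coordinate subspaces that share exactly $q$ coordinates have $D=\delta_*$. The original theorem therefore fails for every $\delta_0<\delta_*$, and $\delta_*>0$ whenever $r\ge2$.

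For fixed loadings the two theorems are complementary. The proof of Theorem~\ref{tm1} uses separation only to keep $\sigma_q(\bP_1^\top\bP_2)$ away from one, and this singular value is less than one exactly when the loading spaces share fewer than $q$ dimensions. Thus, for $p\ge r_1+r_2$, the estimator is consistent in every fixed model with loading spaces $\cU_1,\cU_2$ that satisfies Assumptions \ref{a1}--\ref{a5} if and only if
\[
(m+1)\dim(\cU_1\cap\cU_2)<\min(r_1,r_2).
\]

\section{Illustrative Example}\label{sec4}

This section presents the smallest nontrivial case of Theorem~\ref{tm2} and uses it to locate the error in the original argument.

\medskip
\noindent{\bf Example 1 (A Factor That Changes Coordinate).}
Take $p=4$, $r_1=r_2=2$ and $m=d=1$. In each regime, independently, let
\[
f_{1t}=\tfrac12f_{2,t-1}+u_{1t},\qquad f_{2t}=\tfrac14f_{1,t-1}+u_{2t},
\]
where the innovations are independent centered Gaussian variables with variances $3/4$ and $15/16$. With independent standard Gaussian noise, set
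\[
\by_t=(f_{1t},f_{2t},\varepsilon_{1t},\varepsilon_{2t})^\top\ \ (t\le k_0),\qquad
\by_t=(f_{1t},\varepsilon_{1t},f_{2t},\varepsilon_{2t})^\top\ \ (t>k_0).
\]
Then $\bA_i=\bC_i=\bI_4$, $\bM_1=\Diag[\frac14,\frac1{16},0,0]$, $\bM_2=\Diag[\frac14,0,\frac1{16},0]$ and $D=\delta_*=1/\sqrt2$. All six assumptions hold, for instance with $\delta_0=0.7$.

Let $\be_j$ denote the coordinate vectors. For $0<\theta<1$,
\[
(1-\theta)\bB_1+\theta\bB_2=\tfrac12\be_1\bw^\top+\tfrac14\bw\be_1^\top,
\qquad \bw=(1-\theta)\be_2+\theta\be_3 .
\]
The CCA matrix of every mixture therefore has rank two, although $(1-\theta)\bM_1+\theta\bM_2$ has rank three. These are the two matrices equated in Lemma~8 of \citet{JHG}. The limit of $\wh G$ is zero on the whole search interval, and the minimizer is decided by sampling noise. This model is the case $\omega=1/2$ of the construction in the proof of Theorem~\ref{tm2}, so it violates (\ref{claim}).

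\section{Conclusion}\label{sec5}

The CCA estimator locates a change point when mixing the two regimes raises the rank of the lagged covariance matrix. Given a quantitative form of this fact, the convergence rate follows from one uniform moment bound and Weyl's inequality. Separation of the loading spaces guarantees the increase in rank above the threshold (\ref{thr}), and does not guarantee it below. We have not examined whether the resulting rate is optimal, or the case of estimated factor numbers.

\section*{Appendix: Mathematical Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use three standard facts about singular values. They are Weyl's inequality $|\sigma_j(\bH)-\sigma_j(\bK)|\le\|\bH-\bK\|_2$, the product bound $\sigma_j(\bH\bK\bR)\le\|\bH\|_2\,\sigma_j(\bK)\,\|\bR\|_2$, and the Courant--Fischer theorem.

For a segment $J$, let $\theta_J$ be the fraction of its dates that exceed $k_0$. Define $\bOmega_J=(1-\theta_J)\bOmega_1+\theta_J\bOmega_2$, with blocks $\bA_J,\bB_J,\bC_J$. All sampling error is measured by
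\[
\Delta=\max_J\|\wh\bOmega_J-\bOmega_J\|_2,
\]
where the maximum runs over all segments.

\begin{lemma}\label{lem1}
Under Assumptions \ref{a1} and \ref{a2}, $\E\Delta\le CpT^{-1/2}$.
\end{lemma}

\begin{proof}
Let $X_t$, $m<t\le T$, be a fixed entry of $\bz_t$ or of $\bz_t\bz_t^\top-\E\bz_t\bz_t^\top$. Then $\E X_t=0$ and $\E|X_t|^\xi\le C$. Define $V_{T+1}=0$ and $V_t=\max(0,X_t+V_{t+1})$, so that $V_{m+1}$ is the largest of the partial sums $\sum_{t=m+1}^kX_t$, including the empty one. The increment $Y_t=V_t-V_{t+1}$ is $\mathcal F_{t-m}^T$-measurable and satisfies $|Y_t|\le|X_t|$. Summing the inequalities $V_t^2-V_{t+1}^2\le X_t^2+2X_tV_{t+1}$ and using $V_{t+1}=\sum_{u>t}Y_u$, we get
\[
\E V_{m+1}^2\le\sum_t\E X_t^2+2\sum_{t<u}\Cov(X_t,Y_u).
\]
Every term is bounded by $C$. For $u>t+m$, the covariance inequality of \citet{Davydov} gives
\[
|\Cov(X_t,Y_u)|\le C\alpha_p(u-t-m)^{1-2/\xi}(\E|X_t|^\xi)^{1/\xi}(\E|Y_u|^\xi)^{1/\xi}.
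\]
Hence $\E V_{m+1}^2\le CT$, and the same holds for $-X_t$. A sum over a segment is a difference of two partial sums, and $|J|\ge\gamma T$. Therefore
\begin{equation}\label{max}
\E\max_J\Big|\frac1{|J|}\sum_{t\in J}X_t\Big|^2\le\frac CT .
\end{equation}
Now write
\[
\wh\bOmega_J-\bOmega_J=\frac1{|J|}\sum_{t\in J}(\bz_t\bz_t^\top-\E\bz_t\bz_t^\top)-\bar\bz_J\bar\bz_J^\top+\Big(\frac1{|J|}\sum_{t\in J}\E\bz_t\bz_t^\top-\bOmega_J\Big).
\]
Summing (\ref{max}) over entries bounds the expected maximal Frobenius norms of the first two terms by $CpT^{-1/2}$ and $Cp/T$. Only the $m$ dates $k_0<t\le k_0+m$ contribute to the third term, so its entries are at most $C/T$ in absolute value and its norm is at most $Cp/T$.
\end{proof}

\begin{lemma}\label{lem2}
Under the conditions of Theorem~\ref{tm1}, for each $k\in\cK$ one of the two segments $J=J_i(k)$ satisfies
\[
|k-k_0|/T\le C\kappa_1^{-2}\kappa_2\,\sigma_{r_i+1}(\bB_J).
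\]
\end{lemma}

\begin{proof}
Assume $k\ne k_0$, let $J$ be the segment that meets both regimes, and write $\theta=\theta_J$. It contains $|k-k_0|$ dates from one regime and at least $\gamma T$ from the other, so $\theta(1-\theta)\ge\gamma|k-k_0|/T$.

Write $\wt\bB=\bSigma_\by^{-1/2}\bB(\bI_m\otimes\bSigma_\by^{-1/2})$ for $\bB=\bB_1,\bB_2,\bB_J$. By (\ref{blocks}) and (\ref{pop}), for $l=1,2$ the matrix $\wt\bB_l$ has column space $\cM(\bP_l)$, and its row space has an orthonormal basis of the form $\bQ_l=(\bI_m\otimes\bP_l)\bR_l$, with $\bR_l^\top\bR_l=\bI_{r_l}$. Thus $\wt\bB_l=\bP_l\bK_l\bQ_l^\top$, where $\bK_l$ is square with singular values at least $c_1\kappa_1/\kappa_2$. Consequently,
\[
\wt\bB_J=\bP\bK\bQ^\top,\qquad \bP=(\bP_1,\bP_2),\quad \bQ=(\bQ_1,\bQ_2),\quad \bK=\Diag[(1-\theta)\bK_1,\theta\bK_2].
\]

Assumption~\ref{a6} gives $q\,\sigma_q^2(\bP_1^\top\bP_2)\le\|\bP_1^\top\bP_2\|_F^2\le r(1-\delta_0^2)$. Hence at most $q-1$ singular values of $\bP_1^\top\bP_2$ exceed $\varrho=\{r(1-\delta_0^2)/q\}^{1/2}$, and $\varrho<1$ because $\delta_0>\delta_*$. By the product bound, at most $m(q-1)$ singular values of $\bQ_1^\top\bQ_2=\bR_1^\top(\bI_m\otimes\bP_1^\top\bP_2)\bR_2$ exceed $\varrho$. The eigenvalues of $\bP^\top\bP$ other than $1$ are $1\pm\sigma_j(\bP_1^\top\bP_2)$, and likewise for $\bQ$. So $\bP^\top\bP$ has at most $q-1$ eigenvalues below $1-\varrho$, and $\bQ^\top\bQ$ has at most $m(q-1)$.

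The nonzero singular values of $\wt\bB_J$ are those of $\bH=(\bP^\top\bP)^{1/2}\bK(\bQ^\top\bQ)^{1/2}$. Require $\bx\in\mathbb R^{r_1+r_2}$ to be orthogonal to the eigenvectors of $\bQ^\top\bQ$ with eigenvalues below $1-\varrho$, and $\bK(\bQ^\top\bQ)^{1/2}\bx$ to be orthogonal to the corresponding eigenvectors of $\bP^\top\bP$. These are at most $(m+1)(q-1)\le r-1$ linear constraints, so they leave a subspace of dimension at least $\max(r_1,r_2)+1$. On this subspace $\|\bH\bx\|_2\ge(1-\varrho)\theta(1-\theta)c_1\kappa_1\kappa_2^{-1}\|\bx\|_2$. We conclude that
\[
\sigma_{r_i+1}(\bB_J)\ge\kappa_1\sigma_{r_i+1}(\wt\bB_J)\ge(1-\varrho)\gamma c_1\kappa_1^2\kappa_2^{-1}|k-k_0|/T.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{tm1}]
By Lemma~\ref{lem1} and Markov's inequality, it suffices to show that every sample satisfies
\begin{equation}\label{det}
|\wh k-k_0|/T\le C\kappa_1^{-4}\kappa_2^3\,\Delta .
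\end{equation}
The left side is at most one and $\kappa_1\le\kappa_2$, so we may assume $\Delta\le\min(c_1,c_3)\kappa_1/2$. By (\ref{pop}), all the matrices $\wh\bA_J$ and $\wh\bC_J$ then have eigenvalues in $[c_3\kappa_1/2,\,2c_4\kappa_2]$. The product bound gives, for all $j$ and $J$,
\begin{equation}\label{sand}
\frac{\sigma_j(\wh\bB_J)}{2c_4\kappa_2}\le\wh\rho_j(J)\le\frac{2\sigma_j(\wh\bB_J)}{c_3\kappa_1}.
\end{equation}

For $J=J_i(k_0)$ we have $\bB_J=\bB_i$. Weyl's inequality and (\ref{pop}) give $\sigma_{r_i+1}(\wh\bB_J)\le\Delta$ and $\sigma_1(\wh\bB_J)\ge c_1\kappa_1/2$. By (\ref{sand}) and the definition of $\wh k$,
\[
\wh G(\wh k)^{1/2}\le\wh G(k_0)^{1/2}\le C\kappa_1^{-2}\kappa_2\,\Delta .
\]
For $J=J_i(\wh k)$ we have $\wh\rho_{r_i+1}(J)\le\wh G(\wh k)^{1/2}$, because $\wh\rho_1(J)\le1$. Weyl's inequality and (\ref{sand}) now give, for both $i$,
\[
\sigma_{r_i+1}(\bB_J)\le\Delta+2c_4\kappa_2\,\wh G(\wh k)^{1/2}\le C\kappa_1^{-2}\kappa_2^2\,\Delta .
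\]
Lemma~\ref{lem2} with $k=\wh k$ yields (\ref{det}).
\end{proof}

\begin{proof}[\bf Proof of Remark~\ref{rm2}]
Only Lemma~\ref{lem2} needs a new argument, and we keep its notation. Let $\bH$ now consist of the first $p$ columns of $\wt\bB_J$. The matrix $\bSigma_\by^{-1/2}\wt\bL_1^{(l)}$ has singular values at least $(\kappa_1/\kappa_2)^{1/2}$, so
\[
\bx^\top\bH\bx\ge c_5\kappa_1\kappa_2^{-1}\theta(1-\theta)\,\bx^\top\bP\bP^\top\bx\qquad(\bx\in\mathbb R^p).
\]
Assumption~\ref{a6} gives $\sigma_r(\bP_1^\top\bP_2)\le(1-\delta_0^2)^{1/2}$. Hence $\bP^\top\bP$, and therefore $\bP\bP^\top$, has at least $\max(r_1,r_2)+1$ eigenvalues no smaller than $1-(1-\delta_0^2)^{1/2}$. Unit vectors in the span of the corresponding eigenvectors satisfy $\|\bH\bx\|_2\ge\bx^\top\bH\bx\ge C^{-1}\kappa_1\kappa_2^{-1}\theta(1-\theta)$. This is the required bound on $\sigma_{r_i+1}(\wt\bB_J)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{tm2}]
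\emph{Step 1: mixtures of low rank.}
Let $\cU=\cU_1\cap\cU_2$ and $s=\dim\cU$. Since $s\ge q$, we have $s\ge1$ and $r-s\le ms=\dim\cU^m$, where $\cU^m\subset\mathbb R^{mp}$ is the Cartesian power. We can therefore choose an orthonormal basis $(\ba_j^{(i)})_{j\le r_i}$ of $\cU_i$ and an orthonormal system $(\bb_j^{(i)})_{j\le r_i}$ in $\cU_i^m$ such that
\[
\ba_j^{(1)}=\ba_j^{(2)}\ \ (j\le s),\qquad \bb_j^{(1)}=\bb_j^{(2)}\ \ (s<j\le r),\qquad \bb_1^{(1)\top}\bb_1^{(2)}\ge0 .
\]
For $\omega>0$, set $\bB_i=\sum_{j\le r_i}(\omega/j)\,\ba_j^{(i)}\bb_j^{(i)\top}$. For each $j\le r$, the $j$-th terms of $\bB_1$ and $\bB_2$ share a left or a right vector, so any combination of them has rank at most one. Thus every segment satisfies
\begin{equation}\label{low}
\operatorname{rank}(\bB_J)\le\max(r_1,r_2),\qquad \|\bB_J\|_2\ge\|\bB_J^\top\ba_1^{(1)}\|_2\ge\omega/\sqrt2 .
\end{equation}

\emph{Step 2: a model with these covariances.}
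Let $\wt\bL_1^{(i)}$ have columns $\ba_j^{(i)}$, and complete it to an orthogonal matrix $\wt\bL^{(i)}$. Prescribe the factor autocovariances to be $\bI_{r_i}$ at lag $0$ and the blocks of $\bGamma_i=\wt\bL_1^{(i)\top}\bB_i(\bI_m\otimes\wt\bL_1^{(i)})$ at lags $1,\ldots,m$. For small $\omega$ their block Toeplitz matrix is positive definite. Autocovariances with this property are those of a stable VAR$(m)$ process with nonsingular innovation covariance \citep{Whittle}. We take this process to be Gaussian, and its mixing coefficients then decay geometrically \citep{Mokkadem}. Rotating the factors and the columns of $\wt\bL_1^{(i)}$ together makes the innovation covariance diagonal without changing $\by_t$.

Take standard Gaussian white noise, and make the two regimes independent. Then $\bA_i=\bI_p$ and $\bC_i=\bI_{mp}+O(\omega)$. The positive eigenvalues of $\bM_i$ are therefore $(\omega/j)^2\{1+O(\omega)\}$, $j\le r_i$, and they are distinct for small $\omega$. Assumptions \ref{a1}--\ref{a5} hold. The model is fixed from now on, and $C$ may depend on it.

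\emph{Step 3: the sampling error.}
Let $i(t)$ be the regime of date $t$, and put
\[
\bE_J=T^{-1/2}|J|(\wh\bB_J-\bB_J),\qquad
\bW_T(\tau)=T^{-1/2}\sum_{m<t\le\tau T}(\by_t\by_{t,m}^\top-\bB_{i(t)}).
\]
By (\ref{max}), $\max_J\|\bar\bz_J\|_2^2=O_p(1/T)$. Hence, uniformly in $k$,
\begin{equation}\label{EW}
\bE_{J_1(k)}=\bW_T(k/T)+o_p(1),\qquad \bE_{J_2(k)}=\bW_T(1)-\bW_T(k/T)+o_p(1).
\end{equation}

We use the following functional central limit theorem \citep{PD}. If a centered stationary vector sequence has finite fourth moments, geometrically decaying mixing coefficients and a nonsingular long-run covariance, then its normalized partial sums converge weakly to Brownian motion with that covariance. To check nonsingularity within a regime, fix a $p\times mp$ matrix $\bH$. The sum $\sum_{t=1}^n\by_t^\top\bH\by_{t,m}$ is a quadratic form in a centered Gaussian vector with some covariance $\bSigma$, and its symmetric matrix $\bK$ has $\|\bK\|_F^2=n\|\bH\|_F^2/2$. Its variance is
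\[
2\|\bSigma^{1/2}\bK\bSigma^{1/2}\|_F^2\ge n\lambda_{\min}^2(\bSigma)\|\bH\|_F^2 .
\]
Here $\lambda_{\min}(\bSigma)$ is bounded away from zero uniformly in $n$, because the spectral density of $\by_t$ in either regime is continuous and positive definite.

The $m$ terms that straddle $k_0$ are negligible. So $\bW_T$ converges weakly to the concatenation, at $\tau_0$, of two independent nondegenerate Brownian motions. This limit gives positive probability to every uniform neighborhood of every continuous path that starts at zero.

\emph{Step 4: a wrong split is selected.}
Suppose that $r_1\ge r_2$. Since $\dim(\cU_1+\cU_2)<p$, there are unit vectors $\bu\perp\cU_1+\cU_2$ and $\bv\perp(\cU_1+\cU_2)^m$. Take $\epsilon$ so small that $\tau_0+2\epsilon<\gamma_2$ and that $\sigma_{r_1}(\bB_{J_1(k)})\ge\sigma_{r_1}(\bB_1)/2$ for all $k<k_0+\epsilon T$. The latter is possible because $\theta_{J_1(k)}\le\epsilon/\gamma$ for these $k$.

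Let $\phi$ be continuous, with $\phi(0)=0$, $\phi=1$ on $[\gamma,\tau_0+\epsilon]$ and $\phi=0$ on $[\tau_0+2\epsilon,1]$. Put $k_1=\lfloor\gamma_2T\rfloor$ and fix $\zeta\in(0,1/2)$. Apply Step~3 to the path $\phi\,\bu\bv^\top$. By (\ref{EW}) and the portmanteau theorem, the event
\[
\max_{k<k_0+\epsilon T}\|\bE_{J_1(k)}-\bu\bv^\top\|_2\le\zeta,\qquad
\max_{i=1,2}\|\bE_{J_i(k_1)}\|_2\le\zeta
\]
has probability bounded away from zero for large $T$. By Lemma~\ref{lem1}, this remains true if we also require that (\ref{sand}) hold and that $\Delta\le\omega/2$. We work on the resulting event.

Let $J=J_1(k)$ with $k<k_0+\epsilon T$. The vectors $\bu$ and $\bv$ are orthogonal to the column and row spaces of $\bB_J$. So $T^{-1/2}|J|\bB_J+\bu\bv^\top$ has $r_1$ singular values of order $T^{1/2}$ and one equal to $1$. Weyl's inequality gives $\sigma_{r_1+1}(\wh\bB_J)\ge T^{-1/2}/2$ for large $T$, and (\ref{sand}) gives $\wh G(k)\ge1/(CT)$.

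For $J=J_i(k_1)$, on the other hand, $\bB_J$ has rank at most $r_i$, by (\ref{low}) when $i=1$ and because $\bB_J=\bB_2$ when $i=2$. Hence $\sigma_{r_i+1}(\wh\bB_J)\le\zeta\gamma^{-1}T^{-1/2}$, while $\sigma_1(\wh\bB_J)\ge\omega/5$ by (\ref{low}). By (\ref{sand}), $\wh G(k_1)\le C\zeta^2/T$. The constants do not depend on $\zeta$. For small $\zeta$ we thus have $\wh G(k_1)<\wh G(k)$ for all $k<k_0+\epsilon T$, which forces $\wh k\ge k_0+\epsilon T$.

If $r_1\le r_2$, take $k_1=\lfloor\gamma_1T\rfloor$, and let $\phi$ equal $0$ on $[0,\gamma_1]\cup\{1\}$ and $-1$ on $[\tau_0-2\epsilon,\gamma_2]$. The same argument, with the roles of $J_1$ and $J_2$ exchanged, gives the statement for the left tail.
\end{proof}

\end{document}
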